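# Exponential slowdown of cost reduction in block-iterative interior point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's interior point algorithm minimizes a sum $h=h^1+\cdots+h^N$ of convex functions by applying the steps

$$\nabla F(x^{k+1})=\nabla F(x^k)-t_n\nabla h^n(x^k)$$

in cyclic order. The blocks and the scaling factors $t_n$ are meant to accelerate the simultaneous method, $N=1$. We ask how much they can slow the reduction of the cost, assuming that the $h^n$ have a common minimizer in the domain of $F$.

If each $\theta F-t_nh^n$ is convex, with $\theta<1$, then the best of the first $K$ sweeps obeys a $1/K$ bound with constant $(1-\theta)^{-(N-1)}$, for every Legendre function $F$. The exponential growth is real. For the relaxed multiplicative algebraic reconstruction technique on $N$ consistent equations, the optimal constant is $(1-\theta)^{-(N-2)}$, to within an absolute factor. For $\theta=1$ and three equations there is no finite constant.

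With Byrne's barrier for upper and lower bounds and general convex blocks, an exponential loss occurs on three pixels, even when the blocks use a scaling factor admissible for the simultaneous method. In that same situation, least-squares costs with exact data lose only $O(\log^2N)$. We prove the logarithmic bound for all smooth convex blocks with a common unconstrained minimizer, when $F$ is strongly convex and the factor is of the classical size.

## 1. Introduction

Iterative image reconstruction methods often use the data one block at a time, and often keep the image within prescribed bounds by means of a barrier. The interior point algorithm (IPA) of Byrne [3] does both. The cost is a sum $h=\sum_{n=1}^Nh^n$, and the constraint set is the essential domain $D$ of a Legendre function $F$ on $R^J$.

**Algorithm 1.1 (The IPA).** *Choose $x^0\in\operatorname{int}D$ and factors $t_n>0$ for which the functions $F-t_nh^n$ are convex. With $n=k(\operatorname{mod}N)+1$, obtain $x^{k+1}$ from*

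$$\nabla F(x^{k+1})=\nabla F(x^k)-t_n\nabla h^n(x^k).\tag{1.1}$$

Such factors will be called *admissible*. One pass through the $N$ blocks is a *sweep*. The main barriers in [3] are

$$E(x)=\sum_j(x_j\log x_j-x_j),\qquad F_{\alpha\beta}(x)=\sum_j(x_j-\alpha_j)\log(x_j-\alpha_j)+(\beta_j-x_j)\log(\beta_j-x_j).$$

Byrne proves convergence when the blocks have a common minimizer $\hat x\in D$ and the functions $F$ and $F-t_nh^n$ are Bregman–Legendre. He gives no rate. Guided by an inequality in his proof, and by experience, he recommends many blocks and the largest possible factors.

For $N=1$ the rate is now well understood. Admissibility has become known as relative smoothness, and

$$h(x^k)-h(\hat x)\leqslant\frac{D_F(\hat x,x^0)}{t\,k},\tag{1.2}$$

where $D_F(z,x)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle$; see [1, 2, 10]. This bound cannot be improved in general [6]. A sweep uses the same data as one simultaneous step, so it is natural to ask what becomes of (1.2) when the cost is split. *Can blocks slow the IPA down, and if so by how much?*

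For quadratic $F$ and $h$ the possible loss is mild. Oswald [11] showed that, with the best relaxation parameter, a sequential sweep loses at most a logarithmic factor, and that this is sharp; see [12] for row-action methods. With unrelaxed steps the loss can be polynomial [14]. For other $F$ there are rates for random order [5, 7], for shuffled order under further conditions on $F$ [13], and for cyclic Bregman projections with constants that depend on the problem [8]. Léger [9] obtained a bound like (1.2) for the two blocks of Sinkhorn's algorithm. These results do not determine the worst case of the cyclic IPA.

We shall see that this worst case is exponential in $N$. Section 3 gives an upper bound valid for every $F$. Section 4 gives a matching lower bound for the multiplicative algebraic reconstruction technique (MART). Section 5 shows that, for general convex blocks, the splitting alone can cause the loss, without any increase of the factors. Section 6 extends Oswald's logarithmic estimate to nonquadratic costs, and covers the least-squares and transmission algorithms of [3] with exact data.

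We use the following conventions. Each $h^n$ is finite and convex on $D$ and differentiable on $\operatorname{int}D$. The point $\hat x\in D$ minimizes every $h^n$ over $D$, and constants are subtracted so that $h^n(\hat x)=0$. As in [3], equation (1.1) is assumed solvable in $\operatorname{int}D$; this is automatic for $E$ and $F_{\alpha\beta}$. We write

$$H^n=t_nh^n,\qquad H=\sum_nH^n,\qquad q=1-\theta.$$

Finally, $KL(a,b)=a\log(a/b)+b-a$, summed over the entries when $a$ and $b$ are vectors.

## 2. Two examples

Both examples use $F=E$ and the largest admissible factors.

### 2.1. A limit cycle in the presence of a common minimizer

Let $J=N=2$, $p^1=(\frac23,\frac13)$, $p^2=(\frac13,\frac23)$ and $x_+=x_1+x_2$. The functions

$$h^n(x)=KL(x,x_+p^n)$$

are convex and non-negative, and their only common zero is $\hat x=0$. The difference $E-h^n$ is $x_+\log x_+$ plus a linear function, so $t_n=1$ is admissible. The step (1.1) is then

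$$x^{k+1}=x^k_+\,p^n.$$

The iterates alternate between two points for ever. The simultaneous method with $t=\frac12$ multiplies $x_+$ by $2\sqrt2/3$ at each step, and converges to $\hat x$.

Admissibility alone therefore does not ensure convergence. There is no conflict with [3, theorem 4.1], since $E-h^n$ is not strictly convex.

### 2.2. The rescaled MART with three equations

Let $P$ be a matrix of zeros and ones with $N$ nonzero rows, and let $h^n(x)=KL((Px)_n,y_n)$. Each $E-h^n$ is convex [3, section 2.2]. With $t_n=\theta$ the IPA takes the following form.

*The relaxed MART.* For $n=k(\operatorname{mod}N)+1$ and each $j$,

$$x_j^{k+1}=x_j^k\left(\frac{y_n}{(Px^k)_n}\right)^{\theta P_{nj}}.\tag{2.1}$$

For $\theta=1$ this is the rescaled step (REMART) of [3]; we do not normalize the columns. The factor $t=1/N$ is admissible for the simultaneous method, so by (1.2) its cost after $K$ steps is at most $N\,KL(\hat x,x^0)/K$.

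Take $\theta=1$, $M\geqslant3$ and the system

$$x_1=e^{-M},\qquad x_1+x_2=1/M,\qquad x_1+x_3=1,$$

which has a positive solution $\hat x$. Start from $x^0=(1,\,M^{-1}e^{-KM},\,(2M)^{-K})$.

The first equation sets $x_1=e^{-M}$. If $x_2\leqslant x_1$, the second raises $x_1$ to at least $1/(2M)$, and multiplies $x_2$ by at most $e^M$. If then $x_3\leqslant x_1$, the third raises $x_1$ to at least $\frac12$, and multiplies $x_3$ by at most $2M$. By the choice of $x^0$, both conditions hold during the first $K$ sweeps. Hence, for $m\leqslant K$,

$$KL(Px^{3m},y)\geqslant KL(\tfrac12,e^{-M})\geqslant\frac{M-2}{2},\qquad\text{whereas}\qquad\frac{KL(\hat x,x^0)}{K}\leqslant4+\log 2M.$$

Letting $M\to\infty$, we see that the sweeps of the REMART satisfy no bound of the form (1.2), whatever constant is inserted. In every sweep one equation suppresses a pixel, and the others restore it while making little progress towards $\hat x$.

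## 3. An upper bound for the IPA: the case of arbitrary $F$

A rate is recovered as soon as the factors are reduced by a fixed proportion.

**Theorem 3.1.** *Let $0<\theta<1$, and let $\theta F-t_nh^n$ be convex for each $n$. Then*

$$\sum_{m=1}^\infty H(x^{mN})\leqslant(1-\theta)^{-(N-1)}D_F(\hat x,x^0).\tag{3.1}$$

*Suppose also that $N\geqslant2$ and that the last block is one exact measurement, that is, $H^N(x)=\psi(\langle a,x\rangle)$ with $\psi$ strictly convex and $\psi'(\langle a,\hat x\rangle)=0$. Then the exponent $N-1$ may be replaced by $N-2$.*

In particular, the least of the values $H(x^N),\ldots,H(x^{KN})$ is at most the right side of (3.1) divided by $K$. By convexity, so is the value of $H$ at the mean of these points.

**Proof of the theorem.** We study the first sweep; the others are alike. Put

$$g^n=\nabla H^n(x^{n-1}),\qquad\Delta_n=D_F(\hat x,x^{n-1})-D_F(\hat x,x^n),\qquad e_n=D_{H^n}(\hat x,x^{n-1})\geqslant0.$$

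By (1.1), the function $z\mapsto D_F(z,x^{n-1})-D_F(z,x^n)$ is affine with gradient $-g^n$. Thus, for $z\in D$,

$$D_F(z,x^{n-1})-D_F(z,x^n)=\Delta_n-\langle g^n,z-\hat x\rangle.\tag{3.2}$$

This is a form of the three-point identity [4]. Since $\langle g^n,z-\hat x\rangle=H^n(z)-D_{H^n}(z,x^{n-1})+e_n$, it can be written

$$D_{F-H^n}(z,x^{n-1})+H^n(z)+e_n=D_F(z,x^n)+\Delta_n.\tag{3.3}$$

The choice $z=x^n$ is the one made in [3]. It gives, for any admissible factors,

$$H^n(x^n)+e_n\leqslant\Delta_n.\tag{3.4}$$

We choose instead $z=x^N$ and work backwards through the sweep. By hypothesis $D_{F-H^n}\geqslant qD_F$, so

$$qD_F(x^N,x^{n-1})+H^n(x^N)\leqslant D_F(x^N,x^n)+\Delta_n.\tag{3.5}$$

Let $T_n=D_F(x^N,x^n)+\sum_{i>n}H^i(x^N)$. Then $T_N=0$, and (3.5) gives $qT_{n-1}\leqslant T_n+\Delta_n$. Therefore

$$T_1\leqslant q^{-(N-1)}(\Delta_2+\cdots+\Delta_N).$$

For $n=1$, (3.5) gives $H(x^N)\leqslant T_1+\Delta_1$. Hence

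$$H(x^N)\leqslant q^{-(N-1)}\,[D_F(\hat x,x^0)-D_F(\hat x,x^N)],$$

and (3.1) follows on summing over the sweeps.

For the second assertion it suffices to show that $T_{N-1}\leqslant\Delta_N$, which saves one factor $q^{-1}$. Let $s$, $s'$ and $\hat s$ be the values of $\langle a,\cdot\rangle$ at $x^{N-1}$, $x^N$ and $\hat x$. For the convex function $f=F-H^N$ we have

$$\nabla f(x^{N-1})-\nabla f(x^N)=\nabla H^N(x^N),$$

so $\psi'(s')(s-s')\geqslant0$. Now $s'-\hat s$ has the sign of $\psi'(s')$, and $\psi'(s)-\psi'(s')$ has the sign of $s-s'$. It follows that

$$\langle g^N,x^N-\hat x\rangle=\psi'(s)(s'-\hat s)\geqslant\psi'(s')(s'-\hat s)\geqslant H^N(x^N).$$

Equation (3.2), with $n=N$ and $z=x^N$, now gives $T_{N-1}\leqslant\Delta_N$. □

## 4. A lower bound for the IPA: the case of $KL(Px,y)$

The backward recursion loses a factor $q^{-1}$ at each step. The relaxed MART can incur every one of these losses.

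**Theorem 4.1.** *Let $0<\theta<1$, $N\geqslant2$, and let $K\geqslant1/\theta$ be an integer. There are an invertible $N$ by $N$ matrix $P$ of zeros and ones, and positive vectors $x^0$, $\hat x$ and $y=P\hat x$, for which the iteration (2.1) satisfies*

$$\theta\,KL(Px^{mN},y)\geqslant\frac{(1-\theta)^{-(N-2)}}{2000}\,\frac{D_F(\hat x,x^0)}{K},\qquad m=0,1,\ldots,K,\tag{4.1}$$

*with $F=E$. The same inequality holds for the IPA with $t_n=\theta$ and $F=F_{\alpha\beta}$, for suitable bounds $0<\alpha<\beta$.*

**Proof of the theorem.** Put

$$\rho=1-q^{N-1},\qquad M=5+\frac{2\rho}{\theta q^{N-1}},$$

and note that $\rho\geqslant\theta$. The equations are

$$x_1=y_1=e^{-M},\qquad x_1+x_n=y_n=q^{2(N-n)}\quad(n=2,\ldots,N).$$

Since $M>2(q^{-(N-1)}-1)\geqslant2(N-1)\log(1/q)$, we have $y_1<y_n$ for $n\geqslant2$. The solution $\hat x$ is therefore positive.

Define

$$\delta_0=5,\qquad\delta_1=q\delta_0+\theta M,\qquad\delta_n=q\delta_{n-1}+\theta\log(2/y_n)\quad(n=2,\ldots,N).$$

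Solving the recursion gives

$$\delta_N=5(1-\rho)+2\rho+\sum_{j=0}^{N-2}\theta q^j\,[\log2+2j\log(1/q)].$$

The weights $\theta q^j$, $j\geqslant0$, form a probability distribution. The bracket increases with $j$, and its mean is $\log2+2(q/\theta)\log(1/q)<3$. The first $N-1$ weights total $\rho$, so the sum is at most $3\rho$. Using also $\delta_n\geqslant q\delta_{n-1}$, we obtain

$$\delta_N\leqslant5,\qquad\delta_{n-1}\leqslant5q^{-(N-n+1)}.\tag{4.2}$$

The starting vector is

$$x_1^0=1,\qquad x_n^0=y_n\exp(-(1+\theta K)\delta_{n-1})\quad(n\geqslant2).$$

Write $d=-\log x_1$. We claim that, in each of the first $K$ sweeps, $d\leqslant\delta_n$ after $n$ steps, for $0\leqslant n\leqslant N$. We argue by induction on the steps. The case $n=0$ holds initially, and is renewed after each sweep because $\delta_N\leqslant5$. The first equation replaces $d$ by $qd+\theta M$, which settles $n=1$.

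For $n\geqslant2$, the entry $x_n$ changes only when equation $n$ is used. Each earlier use multiplied it by at most $x_1^{-\theta}\leqslant\exp(\theta\delta_{n-1})$. So at the present use

$$x_n\leqslant\exp(-\delta_{n-1})\leqslant x_1.$$

The step therefore multiplies $x_1$ by at least $(y_n/(2x_1))^\theta$. The new value of $d$ is at most $qd+\theta\log(2/y_n)\leqslant\delta_n$, which proves the claim.

Consequently $x_1^{mN}\geqslant e^{-5}>y_1$ for $m\leqslant K$, and

$$\theta\,KL(Px^{mN},y)\geqslant\theta\,KL(e^{-5},e^{-M})\geqslant\theta e^{-5}(M-6)\geqslant e^{-5}\rho\,q^{-(N-1)}.\tag{4.3}$$

It remains to estimate the initial distance. We have $KL(\hat x_1,1)\leqslant1\leqslant K\rho/q$. For $n\geqslant2$, the inequalities $\hat x_n\leqslant y_n$, $\theta K\geqslant1$ and (4.2) give

$$KL(\hat x_n,x_n^0)\leqslant y_n[(1+\theta K)\delta_{n-1}+1]\leqslant11\,\theta Kq^{N-n-1}.$$

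Summing, we get $KL(\hat x,x^0)\leqslant12K\rho/q$. Since $12e^5<2000$, this and (4.3) give (4.1), with strict inequality.

Finally, $F_{\alpha\beta}-E$ is convex on the box [3, proposition 6.1], so $\theta F_{\alpha\beta}-\theta h^n$ is convex. As all $\alpha_j\to0$ and $\beta_j\to\infty$, the first $KN$ iterates and the distance $D_F(\hat x,x^0)$ tend to those for $E$. The strict inequality therefore persists for suitable bounds. □

Together, theorems 3.1 and 4.1 determine the best constant $S$ for which

$$\min_{1\leqslant m\leqslant K}KL(Px^{mN},y)\leqslant S\,\frac{KL(\hat x,x^0)}{K}$$

holds for (2.1), for all $K$, all positive starting vectors and all systems of $N$ equations with positive data and a non-negative solution. To within a factor of 2000 it is $\theta^{-1}(1-\theta)^{-(N-2)}$. For $N\geqslant3$ this expression is least at $\theta=1/(N-1)$. There it is of order $N$, like the constant for the simultaneous method. For any fixed $\theta$ it grows exponentially with $N$.

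## 5. A lower bound for the IPA: the case of unchanged scaling factors

In section 4 the exponential loss arises when the blocks use a much larger factor than the simultaneous method could. One might therefore attribute it to the rescaling. For general convex blocks, the splitting alone is enough.

In this section $c$ and $C$ denote positive absolute constants, and the factor is absorbed into the cost.

**Theorem 5.1.** *Let $0<\theta<1$, $N\geqslant2$ and $K\geqslant1$. There are a box in $R^3$ with barrier $F=F_{\alpha\beta}$, a starting vector $x^0$, and continuous convex functions $h^1,\ldots,h^N$ with a common minimizer $\hat x$, such that $\theta F-\sum_nh^n$ is convex and the IPA with $t_n=1$ satisfies*

$$h(x^{mN})\geqslant c\,\theta^9(1-\theta)^{-(N-1)}\frac{D_F(\hat x,x^0)}{K},\qquad m=0,1,\ldots,K.\tag{5.1}$$

*For $\theta=1$ the same holds with any prescribed number in place of $c\,\theta^9(1-\theta)^{-(N-1)}$.*

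By (1.2), one simultaneous step with the same factor brings the cost down to at most $D_F(\hat x,x^0)$. The block method can need on the order of $\theta^9(1-\theta)^{-(N-1)}$ sweeps to do as well. For $\theta$ bounded away from zero, (3.1) is thus sharp up to a factor independent of $N$.

The construction uses three pixels. The first, $w$, is suppressed and restored as before. The second, $v$, records which block is about to act, and the curvature in $w$ is lent to that block alone. This keeps the curvature of the sum small. The third, $r$, moves very slowly, and switches off the conflict between the blocks near their common minimizer.

**Proof of the theorem.** Let $\varphi(s)=s\log s+(1-s)\log(1-s)$, so that $\varphi''\geqslant4$. On the unit cube take

$$F(w,v,r)=\varphi(w)+\Lambda\varphi(v)+W\varphi(r),$$

with $\Lambda$ and $W$ chosen below. In the variables $(w,\Lambda v,Wr)$ this is $F_{\alpha\beta}$ plus a constant, with $\alpha=0$ and $\beta=(1,\Lambda,W)$. Neither the IPA nor $D_F$ is affected by this change of variables. We label the blocks backwards, by $j=N-n+1$.

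*The blocks.* Fix smooth functions $\eta,\chi:R\to[0,1]$. The function $\eta$ has $\eta(0)=1$ and support inside $(-\frac12,\frac12)$. The function $\chi$ vanishes on $(-\infty,0]$ and equals one on $[\frac14,\infty)$. For $j=1,\ldots,N$ put

$$v_j=\frac14+\frac1{2j},\qquad\Omega_j(v,r)=\chi(r)\,\eta(4j^2(v-v_j)),$$

and let $v_0=v_N$. The $\Omega_j$ have disjoint supports. There is an absolute constant $\kappa\geqslant1$ with $\|\nabla^2\Omega_j\|\leqslant\kappa j^4$ and $|\chi''|\leqslant\kappa$. Set

$$\Lambda=6\kappa,\qquad A_j=3\theta\kappa j^{-2},\qquad A=\sum_jA_j\leqslant5\theta\kappa.$$

Let $w_j=\frac12j^{-6}$. For $j<N$ define $b_j(w)=D_\varphi(w,w_j)$ when $w\leqslant w_j$, and $b_j(w)=0$ otherwise. Let $b_N=0$. We have $b_j\leqslant-\log(1-w_j)\leqslant2w_j$, and for $w<w_j$ we have $|b_j'(w)|\leqslant2\log(w_j/w)\leqslant2\sqrt{w_j/w}$. Hence

$$0\leqslant b_j\leqslant2j^{-6},\qquad(b_j')^2\leqslant2j^{-6}\,b_j''.\tag{5.2}$$

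Let $\gamma_j(v)=\frac12\theta j^{-2}(v-p_j)^2$, where the real number $p_j$ is determined by

$$\gamma_j'(v_j)+2A_jv_j=\Lambda\,[\varphi'(v_j)-\varphi'(v_{j-1})].\tag{5.3}$$

The $v_j$ lie in $[\frac14,\frac34]$ and $|v_j-v_{j-1}|\leqslant j^{-2}$, so $|p_j|\leqslant C/\theta$. With $\mu_j=2\max_{[0,1]}\gamma_j$ we therefore have

$$0\leqslant\gamma_j\leqslant\mu_j,\qquad(\gamma_j')^2\leqslant\mu_j\gamma_j'',\qquad\mu_j\leqslant C\theta^{-1}j^{-2}.\tag{5.4}$$

Put $U_j=\frac32\kappa\mu_j$, $U=\sum_jU_j$ and $W=2K(A+U)/\theta$. Then $W\leqslant CK/\theta^2$.

Let $M=\theta q^{-(N-1)}$ if $\theta<1$, and let $M>0$ be arbitrary if $\theta=1$. In both cases

$$q^{N-1}M\leqslant1-q^{N-1}.\tag{5.5}$$

With $M_1=M$ and $M_n=0$ for $n>1$, define

$$h^n=M_nw+\theta\,\Omega_j(v,r)\,b_j(w)+A_j(v^2+r^2)+\chi(r)\gamma_j(v)+U_jr^2.$$

These functions are continuous and non-negative on the cube, and differentiable in its interior. They all vanish at $\hat x=(0,0,0)$.

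*Convexity.* By (5.2) and lemma A.1 of the appendix, $\theta\Omega_jb_j+A_j(v^2+r^2)$ is convex. By (5.4) and the same lemma, so is $\chi\gamma_j+U_jr^2$. Hence each $h^n$ is convex.

Next, $\theta F-h=G_1+G_2+G_3+G_4-Mw$, where

$$G_1=\theta\Big(\varphi(w)-\sum_j\Omega_jb_j\Big)+A(v^2+r^2),\qquad G_2=\sum_j(1-\chi)\gamma_j+Ur^2,$$

$$G_3=\theta\Lambda\varphi(v)-\sum_j\gamma_j-2Av^2,\qquad G_4=\theta W\varphi(r)-2(A+U)r^2.$$

Near any point at most one $\Omega_j$ is nonzero, and there

$$\varphi-\Omega_jb_j=(\varphi-b_j)+(1-\Omega_j)b_j.$$

The function $\varphi-b_j$ is convex, and the lemma applies to $(1-\Omega_j)b_j$. Since $A\geqslant A_j$, the function $G_1$ is locally convex, and so convex. The lemma also shows that $G_2$ is convex. Finally,

$$G_3''\geqslant24\theta\kappa-2\theta-20\theta\kappa\geqslant0,\qquad G_4''\geqslant4\theta W-4(A+U)\geqslant0.$$

Thus $\theta F-h$ is convex.

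*The iterates.* Start at $x^0=(\frac12,v_N,\frac12)$. Then

$$D_F(\hat x,x^0)=(1+W)\log2-\Lambda\log(1-v_N)\leqslant CK/\theta^2.\tag{5.6}$$

Suppose that the block labelled $j$ is applied at a point with $v=v_j$ and $r\geqslant\frac14$. There $\Omega_j=\chi=1$, and their gradients vanish. By (5.3), the step moves $v$ to $v_{j-1}$, which is the position belonging to the next block. It also lowers $W\varphi'(r)$ by at most $2(A_j+U_j)$.

In $K$ sweeps these decreases total at most $2K(A+U)\leqslant W$, so $\varphi'(r)\geqslant-1>\varphi'(\frac14)$. By induction, the supposition holds throughout the first $K$ sweeps.

Write $d=-\varphi'(w)$ and $a_j=-\varphi'(w_j)\leqslant\log(2j^6)$. The first block of a sweep replaces $d$ by $d+M$. The block labelled $j<N$ replaces $d$ by

$$d-\theta\max\{d-a_j,0\}\leqslant qd+\theta a_j.$$

The sequence $a_j$, defined for all $j\geqslant1$, is increasing. The weights $\theta q^{j-1}$ form a distribution with mean $1/\theta$. By Jensen's inequality, the mean of the $a_j$ under these weights is at most $a=\log(2\theta^{-6})$. As in section 4, one sweep therefore replaces $d$ by at most

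$$q^{N-1}(d+M)+(1-q^{N-1})\,a.$$

Initially $d=0$. By (5.5), $d\leqslant a+1$ at the end of each of the first $K$ sweeps. At those times

$$h\geqslant Mw\geqslant\frac{M}{1+2e\theta^{-6}}\geqslant\frac{M\theta^6}{7}.\tag{5.7}$$

Both assertions follow from (5.6) and (5.7). □

Stopping within a sweep, or averaging the iterates, does not remove the loss. To see this, take the direct sum of $N$ copies of the example. Let copy $i$, for $0\leqslant i<N$, start from $x^i$, with its blocks shifted cyclically by $i$.

At every step $k\leqslant KN$, some copy is at the end of a sweep. The cost dominates the linear function $M\sum w$, summed over the copies. So the bound (5.7) holds on the convex hull of all these iterates. By (3.4), the initial distance has grown by a factor of at most $N$.

We can also say how much is lost when the common factor is chosen as well as possible. Let $S_N(\theta)$ be the least $S\leqslant\infty$ such that

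$$\min_{1\leqslant m\leqslant K}h(x^{mN})\leqslant S\,\frac{D_F(\hat x,x^0)}{K}$$

for every $K$ and every problem with $F-h$ convex, when all $t_n=\theta$. For the simultaneous method with $t=1$, (1.2) gives $S=1$.

**Corollary 5.1.** *For $N\geqslant2$,*

$$\frac{cN}{\log N}\leqslant\inf_{0<\theta\leqslant1}S_N(\theta)\leqslant eN.$$

**Proof.** The upper bound is theorem 3.1 with $\theta=1/N$.

Theorem 5.1, applied to the blocks $h^n/\theta$, gives $S_N(\theta)\geqslant c\,\theta^8e^{\theta(N-1)}$. This is at least a constant times $N^2$ when $\theta\geqslant10(\log N)/N$.

For smaller $\theta$, take $F=\varphi$, $h^1(w)=w/\theta$, the other blocks zero, $w^0=\frac12$ and $K=1$. One sweep gives $w=1/(1+e)$, and the initial distance is $\log2$. Hence $S_N(\theta)\geqslant1/(3\theta)\geqslant N/(30\log N)$. □

## 6. Least squares and transmission tomography

The loss is much smaller if a squared norm can be placed between the cost and the barrier. For quadratic functions the logarithm below goes back to Oswald [11, 12], where it comes from the triangular truncation of a matrix. We use the dyadic decomposition of Rademacher and Menshov directly on the values of the blocks, which need not be quadratic.

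**Theorem 6.1.** *Let the factors $t_n$ be admissible. Let each $h^n$ be convex and differentiable on $R^J$, and minimized over $R^J$ at $\hat x\in D$. Suppose that, for some norm and some $\lambda>0$,*

$$D_F(z,x)\geqslant\tfrac12\|z-x\|^2\quad\text{on }\operatorname{int}D,\qquad D_H(z,x)\leqslant\tfrac\lambda2\|z-x\|^2\quad\text{on }R^J.$$

*Then*

$$\sum_{m=1}^\infty H(x^{mN})\leqslant\big(1+\lambda^2\lceil\log_2N\rceil^2\big)\,D_F(\hat x,x^0).$$

**Proof of the theorem.** We keep the notation of section 3, and write $\|\cdot\|_*$ for the dual norm. By appending zero blocks we may assume that $N=2^p$. For an interval of indices $Q=\{a+1,\ldots,b\}$, let $H^Q$, $g^Q$ and $e_Q$ be the sums of $H^n$, $g^n$ and $e_n$ over $Q$. Let $\bar e=\sum_ne_n$.

The tangent planes of the $H^n$ lie below their graphs, and $\nabla H(\hat x)=0$. So, for every $z$,

$$\langle g^Q,z-\hat x\rangle-e_Q\leqslant H^Q(z)\leqslant H(z)\leqslant\tfrac\lambda2\|z-\hat x\|^2.$$

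Optimizing over $z$ gives $\|g^Q\|_*^2\leqslant2\lambda e_Q$. Since $g^Q=\nabla F(x^a)-\nabla F(x^b)$, the strong convexity of $F$ yields

$$\|x^b-x^a\|\leqslant\|g^Q\|_*\leqslant\sqrt{2\lambda e_Q}.\tag{6.1}$$

We also have $D_{H^Q}\leqslant D_H$, so that

$$0\leqslant H^Q(z)\leqslant H^Q(x)+\langle\nabla H^Q(x),z-x\rangle+\tfrac\lambda2\|z-x\|^2.$$

Minimizing over $z$ gives $\|\nabla H^Q(x)\|_*^2\leqslant2\lambda H^Q(x)$. Substituting this back, we get

$$\sqrt{H^Q(z)}\leqslant\sqrt{H^Q(x)}+\sqrt{\lambda/2}\,\|z-x\|.\tag{6.2}$$

Partition the indices into consecutive intervals of length $2^l$. With $b(Q)$ the last index of $Q$, let

$$Z_l^2=\sum_QH^Q(x^{b(Q)}).$$

Then $Z_0^2=\sum_nH^n(x^n)$ and $Z_p^2=H(x^N)$.

Let $Q$ be an interval at level $l+1$, with left half $Q'$ and right half $Q''$. In passing from level $l$ to level $l+1$, only the left half changes its point of evaluation. By (6.1) and (6.2),

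$$\sqrt{H^{Q'}(x^{b(Q)})}\leqslant\sqrt{H^{Q'}(x^{b(Q')})}+\lambda\sqrt{e_{Q''}}.$$

Minkowski's inequality gives $Z_{l+1}\leqslant Z_l+\lambda\sqrt{\bar e}$. By the Cauchy–Schwarz inequality and (3.4),

$$H(x^N)\leqslant(Z_0+p\lambda\sqrt{\bar e})^2\leqslant(1+p^2\lambda^2)(Z_0^2+\bar e)\leqslant(1+p^2\lambda^2)\sum_n\Delta_n.$$

Summing over the sweeps finishes the proof. □

For $F=F_{\alpha\beta}$, use the norm $\|z\|^2=\sum_j4z_j^2/(\beta_j-\alpha_j)$. The Hessian of $F$ dominates this quadratic form, with equality at the centre of the box.

Consider first the least-squares cost of [3, section 7], with an exact solution in the box. If $\theta F-H$ is convex, as in theorem 5.1, then evaluating the Hessians at the centre shows that $\lambda=\theta$ will do. The constant is $1+\theta^2\lceil\log_2N\rceil^2$. For arbitrary admissible factors we may take $\lambda=N$, and the constant is polynomial in $N$.

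Consider next the transmission cost of [3, section 5], with exact data from an image in the box. Its terms are $\psi_i((Lx)_i)$, where $\psi_i(s)=KL(y_i,c_ie^{-s})$. Replace $\psi_i$ to the left of $(L\alpha)_i$ by its second-order Taylor polynomial at that point. This changes nothing on the box, and makes $\psi_i''\leqslant c_i\exp(-(L\alpha)_i)$ everywhere.

If the factors obey the trace rule [3, (5.11)], the theorem applies with $\lambda=N$. If they all equal a factor that this rule allows for a single block, it applies with $\lambda=1$.

## 7. Summary and conclusions

When the blocks have a common minimizer and the factors are at most a fraction $\theta<1$ of the admissible ones, the cyclic IPA retains a $1/K$ bound for its best sweep, for every Legendre function. The constant is exponential in the number of blocks, and this cannot be avoided, even for the relaxed MART on a consistent system of zeros and ones. At $\theta=1$ the bound is lost, and convergence itself can fail.

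With the barrier $F_{\alpha\beta}$ and general convex blocks, the exponential loss occurs without any increase of the factors. For least squares and transmission tomography with exact data, under the step rules of section 6, the loss is at most polynomial, and is $O(\log^2N)$ when the factor is not increased.

These are worst-case statements about the value of the cost. Our examples have data of very wide range, or a very steep linear term, and they do not contradict the acceleration seen in practice. They show that this acceleration cannot be deduced from the convexity of $F-t_nh^n$. We have not treated the last iterate, other measures of error, or blocks without a common minimizer. The power $\theta^9$ in (5.1) has not been optimized, and a factor $\log N$ separates the two sides of corollary 5.1.

## Appendix. Switching a convex function on and off

**Lemma A.1.** *Let $b:(0,1)\to[0,\mu]$ be convex, continuously differentiable and piecewise $C^2$, with $(b')^2\leqslant\mu b''$. Let $\omega:R^d\to[0,\infty)$ be $C^2$, with $\|\nabla^2\omega\|\leqslant\nu$. Then*

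$$(w,z)\mapsto\omega(z)\,b(w)+\tfrac32\mu\nu|z|^2$$

*is convex.*

**Proof.** Since $\omega\geqslant0$, Taylor's formula gives the standard bound $|\nabla\omega|^2\leqslant2\nu\omega$. Wherever $b''$ exists, the second derivative of $\omega b$ in the direction $(\sigma,\zeta)$ is

$$\omega b''\sigma^2+2b'\sigma\langle\nabla\omega,\zeta\rangle+b\langle\nabla^2\omega\,\zeta,\zeta\rangle.$$

With $X=|\sigma|\sqrt{\omega b''}$, this is at least

$$X^2-2\sqrt{2\mu\nu}\,X|\zeta|-\mu\nu|\zeta|^2\geqslant-3\mu\nu|\zeta|^2.$$

The function in the statement is therefore continuously differentiable, with a positive semidefinite Hessian off finitely many hyperplanes. Such a function is convex. □
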